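\documentclass[letterpaper,11pt]{amsart}
\usepackage{amsmath,amsthm,amssymb,mathtools,float}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Open Problem}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Nsub}{N^{\rm sub}}
\DeclarePairedDelimiter\norm{\lVert}{\rVert}
\DeclarePairedDelimiter\ang{\langle}{\rangle}

\begin{document}

\title{Approximate Rank of Sums of Even Powers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Fix an even integer $d\ge4$, and let $f$ be a sum of $d$-th powers of real linear forms in $n$ variables. How many $d$-th powers are needed to reproduce $f$ within a factor $1\pm\varepsilon$ at every point? For $0<\varepsilon\le 1/2$ we prove that the worst case is
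\[
\min\{\,n^{d/2}\varepsilon^{-3/2},\ n^{(d+1)/2}\varepsilon^{-1},\ n^d\,\},
\]
up to powers of $\log n$ and constants depending on $d$. No logarithms are needed when $\varepsilon\le 1/n$. This determines, up to the same factors, the least $N$ such that every $n$-dimensional subspace of real $L_d$ embeds almost isometrically into $\ell_d^N$. If one may only select and reweight the given powers, we prove that the answer is the same expression with $\varepsilon^{-2}$ in place of $\varepsilon^{-3/2}$, up to constants depending on $d$.
\end{abstract}

\maketitle

\section{Introduction}
A sum of even powers of linear forms, $f(x)=\sum_i\ang{v_i,x}^d$, can be read in three ways. It is a real symmetric tensor with a positive decomposition, it records the $d$-th moments of a measure, and it is the $d$-th power of the norm on a subspace of $L_d$. The number of terms is, accordingly, a rank, the size of a quadrature rule, or the dimension of an embedding. See \cite{Rez} for the first two readings and \cite{JS} for the third.

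Erg\"ur, Rebollo Bueno and Valettas \cite{ERV} asked how far the rank of a real symmetric tensor can drop under a well-chosen $\varepsilon$-perturbation. They gave upper bounds of two kinds: sparsification keeps some terms of a given decomposition, while energy increment creates new terms, whose coefficients may be negative. We study their question when the approximation must again be a sum of powers, and the error is measured in the norm $e\mapsto\sup_x|e(x)|/f(x)$ defined by the tensor itself.

\begin{definition}[Approximate Positive Rank]
Let $d$ be even, and let $Q_{n,d}$ be the cone of finite sums of $d$-th powers of linear forms on $\R^n$. A form $g$ is an \emph{$\varepsilon$-approximation} of $f\in Q_{n,d}$ if
\[
|g(x)-f(x)|\le\varepsilon f(x)\qquad\text{for all }x\in\R^n .
\]
We write $N_d(n,\varepsilon)$ for the least $N$ such that every $f\in Q_{n,d}$ has an $\varepsilon$-approximation $g(x)=\sum_{i=1}^N\ang{y_i,x}^d$ with $y_i\in\R^n$.
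\end{definition}

\begin{definition}[Approximation by Reweighting]
A \emph{reweighting} of a finite sum $\sum_i\ang{v_i,x}^d$ is a form $\sum_ic_i\ang{v_i,x}^d$ with all $c_i\ge0$. We write $\Nsub_d(n,\varepsilon)$ for the least $N$ such that every such sum on $\R^n$ has an $\varepsilon$-approximation that is a reweighting with at most $N$ nonzero weights.
\end{definition}

The number $N_d(n,\varepsilon)$ is the embedding dimension studied by Bourgain, Lindenstrauss and Milman \cite{BLM}; see Section \ref{sec:app}. With constants depending only on $d$, it is known that
\begin{equation}\label{eq:known}
n^{d/2}\lesssim N_d(n,\varepsilon)\le\Nsub_d(n,\varepsilon)\lesssim\min\{n^{d/2}\varepsilon^{-2},\,n^d\},\qquad 0<\varepsilon\le\tfrac12 .
\end{equation}
The lower bound is from \cite{BDGJN}. The first upper bound is due to Schechtman \cite{Sch}, who deduced it from \cite{BSS}, and the second is Carath\'eodory's theorem. The correct dependence on $\varepsilon$ in such embedding theorems is an old question, see \cite[p.~845]{JS} and \cite[Section 1.2]{LWW}. We answer it, up to logarithms, for every fixed even exponent $d\ge4$.

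\begin{theorem}\label{thm:main}
Let $d\ge4$ be even, $n\ge2$ and $0<\varepsilon\le1/2$. Put
\[
\Phi:=\min\Big\{\frac{n^{d/2}}{\varepsilon^{3/2}},\ \frac{n^{(d+1)/2}}{\varepsilon},\ n^d\Big\}.
\]
Then, with constants depending only on $d$,
\[
\Phi\,(\log n)^{-9/2}\lesssim N_d(n,\varepsilon)\lesssim\Phi\,(\log n)^3 .
\]
If $\varepsilon\le1/n$, then $N_d(n,\varepsilon)\asymp\Phi$.
\end{theorem}

\begin{theorem}\label{thm:sub}
Let $d\ge4$ be even, $n\ge2$ and $0<\varepsilon\le1/2$. Then, with constants depending only on $d$,
\[
\Nsub_d(n,\varepsilon)\asymp\min\Big\{\frac{n^{d/2}}{\varepsilon^{2}},\ \frac{n^{(d+1)/2}}{\varepsilon},\ n^d\Big\}.
\]
\end{theorem}

So Schechtman's bound is optimal among reweightings when $\varepsilon\ge n^{-1/2}$, but new linear forms can save a polynomial factor. For quartics and $\varepsilon=n^{-1/2}$, reweighting needs order $n^3$ terms in the worst case, whereas order $n^{11/4}\log^3n$ freely chosen terms always suffice.

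Section \ref{sec:concepts} collects the tools. Sections \ref{sec:balance} and \ref{sec:perturb} prove the upper bounds. Section \ref{sec:lower} proves the lower bounds and completes the proofs of both theorems. Section \ref{sec:app} translates them into statements about subspaces of $L_d$.

\section{Mathematical Concepts}\label{sec:concepts}
\subsection{Basic Terminology}
Throughout, $d\ge4$ is even and $0<\varepsilon\le1/2$. Constants written $C$, or hidden in $\lesssim$, $\gtrsim$ and $\asymp$, depend only on $d$. We write $|\cdot|$ for the Euclidean norm of a vector and for the Hilbert--Schmidt norm of a tensor. A \emph{power} means a $d$-th power of a real linear form.

The cone $Q_{n,d}$ is closed \cite{Rez}. By Carath\'eodory's theorem, each sum of powers equals one of its reweightings with at most $\binom{n+d-1}{d}\le n^d$ terms. We identify a form $e$ of degree $d$ with the associated symmetric multilinear form. For any seminorm, the polarization formula gives
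\begin{equation}\label{eq:polar}
|e(x)|\le\norm{x}^d\ \text{ for all }x\quad\Longrightarrow\quad|e(x_1,\dots,x_d)|\le\frac{d^d}{d!}\prod_{l=1}^d\norm{x_l}.
\end{equation}

\subsection{Lewis Position and Iteration}
The first lemma gives coordinates in which half of the terms are small compared with their sum.

\begin{lemma}\label{lem:lewis}
Let $f=\sum_{i=1}^m\ang{v_i,x}^d$ be positive definite in at most $n$ variables, and put $h:=m/(2n^{d/2})$. After a linear change of variables, at least $m/2$ of the $v_i$ satisfy $|v_i|\le1$, and $f(x)\ge h|x|^d$ for all $x$.
\end{lemma}
\begin{proof}
Let $n'\le n$ be the number of variables. Lewis' theorem \cite{Lew} provides coordinates in which $\sum_i|v_i|^{d-2}v_iv_i^T$ is the identity. Taking the trace gives $\sum_i|v_i|^d=n'$. H\"older's inequality gives
\[
|x|^2=\sum_i|v_i|^{d-2}\ang{v_i,x}^2\le (n')^{1-2/d}f(x)^{2/d}.
\]
Now dilate so that $f$ is multiplied by $m/(2n')$. Then $\sum_i|v_i|^d=m/2$ and $f(x)\ge\frac m2(n')^{-d/2}|x|^d$, which gives both claims.
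\end{proof}

It is enough to remove a fixed fraction of the terms at a time.

\begin{lemma}\label{lem:iterate}
Let $N\ge1$. Suppose that, whenever $N<m\le n^d$, every positive definite sum of $m$ powers in at most $n$ variables has an $\frac{\varepsilon}{24}(N/m)^{2/3}$-approximation that is a sum of at most $7m/8$ powers. Then $N_d(n,\varepsilon)\le N$. If these approximations are reweightings, then $\Nsub_d(n,\varepsilon)\le N$.
\end{lemma}
\begin{proof}
Restrict the given sum to the span of its vectors, and reduce it to at most $n^d$ terms. Apply the hypothesis until at most $N$ terms remain. Every intermediate form is positive definite. The relative errors add up to at most $\frac{\varepsilon}{24}\sum_{j\ge0}(7/8)^{2j/3}\le\varepsilon/2$. Hence the ratio of the last form to the first lies in $[1-\varepsilon/2,e^{\varepsilon/2}]\subset[1-\varepsilon,1+\varepsilon]$.
\end{proof}

\subsection{Vector Balancing}
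Banaszczyk's theorem \cite{Ban} states the following. If a closed convex set in a Euclidean space has standard Gaussian measure at least $1/2$, then any finite family of vectors of length at most $1/5$ has a signed sum in that set.

\begin{lemma}\label{lem:balance}
Let $(v_i)_{i\in I}$ be a finite family in the unit ball. There is a centered Gaussian vector $\zeta\in\R^I$ with the following properties.
\begin{enumerate}
\item If $\theta_i=a_i+\ang{w,v_i^{\otimes d}}$ for some $a\in\R^I$ and some $d$-tensor $w$, then $\E\ang{\zeta,\theta}^2\le|a|^2+|w|^2$.
\item For each seminorm $\mathcal N$ on $\R^I$ there is $s\in\{\pm1\}^I$, with at most $|I|/2$ entries equal to $1$, such that $\mathcal N(s)\le15\,\E\mathcal N(\zeta)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Consider the injective linear map $\Lambda s:=(s,\sum_is_iv_i^{\otimes d})$. Choose $\zeta$ so that $\Lambda\zeta$ is a standard Gaussian vector in the range of $\Lambda$. Then (1) follows from $\ang{\zeta,\theta}=\ang{\Lambda\zeta,(a,w)}$.

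The image under $\Lambda$ of $\{\mathcal N\le2\E\mathcal N(\zeta)\}$ has Gaussian measure at least $1/2$, and the images of the coordinate vectors have length at most $\sqrt2$. Banaszczyk's theorem gives $s$ with $\mathcal N(s)\le10\sqrt2\,\E\mathcal N(\zeta)$. Replace $s$ by $-s$ if necessary.
\end{proof}

\subsection{Two Gaussian Estimates}
The first estimate follows from a union bound over a $\frac1{2d}$-net in each argument.

\begin{fact}\label{fact:net}
Let $Z$ be a centered Gaussian $d$-linear form on $(\R^n)^d$, with variance at most $1$ at each tuple of unit vectors. Then the supremum of $|Z|$ over such tuples has expectation at most $C\sqrt n$.
\end{fact}

The second is the chaining argument that is standard in this subject; compare \cite{BLM} and \cite[Chapter 15]{LT}.

\begin{lemma}\label{lem:chain}
Let $v_1,\dots,v_m$ and a set $B\ni0$ lie in a Euclidean unit ball, with $m\ge2$. Put $\norm{x}_v:=\max_i|\ang{v_i,x}|$, and let $L\ge\log(2m)$. Let $(Y(x))_{x\in B}$ be a continuous centered Gaussian process with values in $\ell_d^{m'}$, where $m'\le m$, and with $Y(0)=0$. Suppose that for all $x,x'\in B$ and all functionals $\beta$ of norm at most one,
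\[
\E\norm{Y(x)-Y(x')}_{\ell_d}\le a,\qquad\big(\E\ang{\beta,Y(x)-Y(x')}^2\big)^{1/2}\le b\norm{x-x'}_v .
\]
Then $\E\sup_B\norm{Y}_{\ell_d}\lesssim aL+bL^{3/2}$. For a scalar process one may take $a=2b$.
\end{lemma}
\begin{proof}
A standard Gaussian vector $\xi$ satisfies $\E\norm{\xi}_v\le\sqrt{2L}$. The dual Sudakov inequality \cite[Section 3.3]{LT} and a volume bound in $\R^m$ therefore give $2^{-j}$-nets $B_j\subset B$ for $\norm{\cdot}_v$, with $B_0=\{0\}$ and
\[
\log|B_j|\lesssim\min\{4^jL,\ m(j+1)\}.
\]
Consider the increments of $Y$ between points of $B_j$ and $B_{j-1}$ at distance at most $3\cdot2^{-j}$. Each has expected norm at most $\min\{a,3b\sqrt m\,2^{-j}\}$. By Gaussian concentration, the expected maximum of their norms exceeds this by at most $Cb\,2^{-j}\sqrt{\log(|B_j||B_{j-1}|)}$. So each level $j\le\log_2m$ contributes at most $a+Cb\sqrt L$, and all later levels together contribute at most $Cb\sqrt L$. Summing over the levels proves the lemma.
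\end{proof}

\section{Approximate Rank Estimate via Vector Balancing}\label{sec:balance}
\begin{theorem}\label{thm:upper1}
We have $\Nsub_d(n,\varepsilon)\lesssim n^{(d+1)/2}/\varepsilon$.
\end{theorem}
\begin{proof}
Put a positive definite sum $f$ of $m$ powers in the position of Lemma \ref{lem:lewis}, and let $I:=\{i:|v_i|\le1\}$. By Lemma \ref{lem:balance}(1), Fact \ref{fact:net} applies to $\sum_{i\in I}\zeta_iv_i^{\otimes d}$. Lemma \ref{lem:balance}(2) then gives signs, at least half of them negative, with
\[
\Big|\sum_{i\in I}s_i\ang{v_i,x}^d\Big|\lesssim\sqrt n\,|x|^d\le\frac{2n^{(d+1)/2}}{m}f(x).
\]
Adding this signed sum to $f$ gives a reweighting with at most $3m/4$ terms. Apply Lemma \ref{lem:iterate} with $N=\lceil Cn^{(d+1)/2}/\varepsilon\rceil$.
\end{proof}

\subsection{Comparison with earlier results}
Phillips and Tai \cite{PhT} and Karnin and Liberty \cite{KL} used Banaszczyk's theorem to approximate kernel sums to additive error $\varepsilon$ with about $\sqrt n/\varepsilon$ terms. The proof above is that argument, carried out in Lewis position. Repeated halving with a change of density at each round goes back to Talagrand \cite{Tal}.

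\section{Approximate Rank Estimate via Perturbation}\label{sec:perturb}
\begin{theorem}\label{thm:upper2}
For $n\ge2$ we have $N_d(n,\varepsilon)\lesssim n^{d/2}\varepsilon^{-3/2}\log^3n$.
\end{theorem}

We split the vectors into two groups. The first group is thinned out as in Section \ref{sec:balance}. The vectors of the second group are then moved slightly, so as to cancel most of the gradient of the error. The displacements come from a ridge regression with parameter $\lambda$. For vectors $v_i$ and an index set $A$, write
\[
\varphi_i:=v_i^{\otimes(d-1)},\qquad\Sigma_A:=\sum_{i\in A}\varphi_i\varphi_i^T .
\]
Algorithm \ref{alg} describes one round. It serves as an existence proof, and we make no claim about its running time.

\begin{algorithm}[H]
\caption{One Round of Balancing and Perturbation}\label{alg}
\begin{algorithmic}[1]
\STATE {\bfseries Input} $v_1,\dots,v_m$, $B$, $h$ and $\lambda$ as in Theorem \ref{thm:round}.
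\STATE Split $\{1,\dots,m\}=I\sqcup J$ with $|I|\ge m/2$ and $\Sigma_I\preceq3(\Sigma_J+\lambda)$.
\STATE Put $T=(\Sigma_J+\lambda)^{-1}$ and $H_{ki}=\ang{T\varphi_k,\varphi_i}$ for $k\in J$, $i\in I$.
\STATE Choose $s\in\{\pm1\}^I$ by Lemma \ref{lem:balance}, for the seminorm \eqref{eq:seminorm}.
\STATE Put $u_k=\sum_{i\in I}H_{ki}s_iv_i$ for $k\in J$.
\STATE {\bfseries Output} $g(x)=\sum_{i\in I}(1+s_i)\ang{v_i,x}^d+\sum_{k\in J}\ang{v_k-u_k,x}^d$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:round}
Let $f=\sum_{i=1}^m\ang{v_i,x}^d$ with $m\ge2$ and all $|v_i|\le1$. Let $B$ be a symmetric convex subset of the unit ball on which $f\le h$. Suppose $L\ge\log(2m)$ and $8L^3\le\lambda\le h$. Then the steps of Algorithm \ref{alg} can be carried out, its output is a sum of at most $3m/4$ powers, and
\[
\sup_B|g-f|\lesssim L^{3/2}\big(\sqrt\lambda+\sqrt{h/\lambda}\big)+L^3h/\lambda .
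\]
\end{theorem}

The term $\sqrt\lambda$ is the gradient that the regression fails to cancel, and $h/\lambda$ is the second-order cost of the displacements. Apart from logarithms they are equal at $\lambda=h^{2/3}$. The relative error is then $h^{-2/3}$, which accounts for the exponent $3/2$.

In the next three subsections we assume the hypotheses of Theorem \ref{thm:round}. We write $\zeta$ for the Gaussian vector that Lemma \ref{lem:balance} attaches to $(v_i)_{i\in I}$.

\subsection{The splitting and the regression matrix}
Define $\alpha(x)\in\R^J$ and $\rho(x)\in\R^I$ by
\[
\alpha_k(x):=\ang{v_k,x}^{d-1},\qquad\rho_i(x):=\ang{v_i,x}^{d-1}-(H^T\alpha(x))_i .
\]

\begin{lemma}\label{lem:H}
The splitting in step 2 exists, and $H$ has the following properties.
\begin{enumerate}
\item Each row and each column of $H$ has squared length at most $3/\lambda$.
\item For each $\beta\in\R^J$ we have $|H^T\beta|\le\sqrt3\,|\beta|$. Moreover, $(H^T\beta)_i=\ang{w_\beta,\varphi_i}$ for a tensor $w_\beta$ with $|w_\beta|\le|\beta|/\sqrt\lambda$.
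\item If $|x|\le1$, then $|\rho(x)|^2\le3\lambda$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\Sigma:=\Sigma_{\{1,\dots,m\}}$ and $\psi_i:=(\Sigma+\lambda)^{-1/2}\varphi_i$. The matrices $X_i:=\psi_i\psi_i^T$ act on a space of dimension at most $m$. They satisfy $\sum_iX_i^2\preceq1/\lambda$, since $|\psi_i|^2\le1/\lambda$ and $\sum_iX_i\preceq1$. For independent random signs, the matrix Khintchine inequality \cite[Chapter 4]{Tro} gives
\[
\E\Big\|\sum_i\pm X_i\Big\|\le\Big(2\log(2m)\,\Big\|\sum_iX_i^2\Big\|\Big)^{1/2}\le\frac12 .
\]
Fix signs for which the norm is at most $1/2$, and let $I$ be the larger sign class. Then $\Sigma_I-\Sigma_J\preceq\frac12(\Sigma_I+\Sigma_J+\lambda)$, so $\Sigma_I\preceq3T^{-1}$. Note also that $\Sigma_J\preceq T^{-1}$ and $T\preceq1/\lambda$.

Row $k$ has squared length $\ang{\Sigma_IT\varphi_k,T\varphi_k}\le3\ang{T\varphi_k,\varphi_k}\le3/\lambda$. The same computation with $\Sigma_J$ bounds the columns. This proves (1).

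For (2), take $w_\beta:=T\sum_k\beta_k\varphi_k$. Since $T^{1/2}\Sigma_JT^{1/2}\preceq1$, we have $\ang{T^{-1}w_\beta,w_\beta}\le|\beta|^2$. Both bounds follow, because $\lambda\preceq T^{-1}$ and $|H^T\beta|^2=\ang{\Sigma_Iw_\beta,w_\beta}$.

For (3), let $\xi:=x^{\otimes(d-1)}$. Then $w_{\alpha(x)}=T\Sigma_J\xi=\xi-\lambda T\xi$, so $\rho_i(x)=\lambda\ang{T\xi,\varphi_i}$. Hence $|\rho(x)|^2\le3\lambda^2\ang{T\xi,\xi}\le3\lambda$.
\end{proof}

\subsection{The first-order error}
The part of $g-f$ that is linear in $s$ is
\[
F_s(x):=\sum_{i\in I}s_i\theta_i(x),\qquad\theta_i(x):=\ang{v_i,x}^d-d\,\ang{v_i,x}\,(H^T\alpha(x))_i .
\]

\begin{lemma}\label{lem:first}
We have $\E\sup_B|F_\zeta|\lesssim E_1:=L^{3/2}(\sqrt\lambda+\sqrt{h/\lambda})$.
\end{lemma}
\begin{proof}
Fix $x\in B$ and a direction $z$. Let $\beta:=\partial_z\alpha(x)$, so that $\beta_k=(d-1)\ang{v_k,x}^{d-2}\ang{v_k,z}$. Since $2d-4\ge d$ and $|\ang{v_k,x}|\le1$, we have $|\beta|\le d\sqrt h\,\norm{z}_v$. Differentiating $\theta_i$ gives
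\[
\partial_z\theta_i(x)=d\,\ang{v_i,z}\,\rho_i(x)-d\,\ang{x\otimes w_\beta,\,v_i^{\otimes d}} .
\]
This has the form required in Lemma \ref{lem:balance}(1). By Lemma \ref{lem:H}, the first term is a vector of length at most $d\sqrt{3\lambda}\,\norm{z}_v$, and $|x\otimes w_\beta|\le d\sqrt{h/\lambda}\,\norm{z}_v$. Integrating along a segment in $B$ yields
\[
\big(\E|F_\zeta(x)-F_\zeta(x')|^2\big)^{1/2}\lesssim\big(\sqrt\lambda+\sqrt{h/\lambda}\big)\norm{x-x'}_v .
\]
Now apply Lemma \ref{lem:chain}.
\end{proof}

\subsection{The size of the displacements}
Let $U_s(x)\in\R^J$ have coordinates $\ang{u_k,x}=\sum_{i\in I}H_{ki}s_i\ang{v_i,x}$. It is linear in $s$ and in $x$.

\begin{lemma}\label{lem:second}
We have $\E\sup_B\norm{U_\zeta}_{\ell_d}\lesssim E_2:=L^{3/2}\lambda^{-1/2}h^{1/d}$.
\end{lemma}
\begin{proof}
Let $z\in B-B=2B$. We use Lemma \ref{lem:balance}(1), then H\"older's inequality with the row bound, and then the column bound:
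\[
\E\norm{U_\zeta(z)}_{\ell_d}^d\lesssim\sum_k\Big(\sum_iH_{ki}^2\ang{v_i,z}^2\Big)^{d/2}
\lesssim\lambda^{1-d/2}\sum_{k,i}H_{ki}^2\ang{v_i,z}^d\lesssim\lambda^{-d/2}h .
\]
Next, Lemma \ref{lem:H} gives $\norm{H}_{\ell_2\to\ell_2}\le\sqrt3$ and $\norm{H}_{\ell_2\to\ell_\infty}\le\sqrt{3/\lambda}$. Since $\lambda\le h$, it follows that
\[
\norm{H}_{\ell_2\to\ell_d}\le\sqrt3\,\lambda^{1/d-1/2}\le\sqrt3\,\lambda^{-1/2}h^{1/d}.
\]
So, for a functional $\beta$ of norm at most one on $\ell_d$, the standard deviation of $\ang{\beta,U_\zeta(z)}$ is at most $|H^T\beta|\,\norm{z}_v\le\sqrt3\,\lambda^{-1/2}h^{1/d}\norm{z}_v$. Apply Lemma \ref{lem:chain} with $a,b\lesssim\lambda^{-1/2}h^{1/d}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:round}]
In step 4 use the seminorm
\begin{equation}\label{eq:seminorm}
\mathcal N(s):=E_1^{-1}\sup_B|F_s|+E_2^{-1}\sup_B\norm{U_s}_{\ell_d}.
\end{equation}
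By Lemmas \ref{lem:first} and \ref{lem:second}, the chosen signs satisfy $\mathcal N(s)\lesssim1$. The output has at most $|I|/2+|J|\le3m/4$ nonzero terms. For $x\in B$, the binomial formula and H\"older's inequality give
\[
|g(x)-f(x)-F_s(x)|\le\sum_{j=2}^d\binom dj h^{1-j/d}\norm{U_s(x)}_{\ell_d}^j
\lesssim h\sum_{j=2}^d\Big(\frac{L^3}{\lambda}\Big)^{j/2}\lesssim\frac{L^3h}{\lambda}.
\]
Since $|F_s(x)|\lesssim E_1$, the theorem follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper2}]
Let $L:=\log(2n^d)$ and $N:=\lceil C_1n^{d/2}L^3\varepsilon^{-3/2}\rceil$, where $C_1$ is a large constant. Let $N<m\le n^d$, and put a positive definite sum $f$ of $m$ powers in the position of Lemma \ref{lem:lewis}. Then $B:=\{f\le h\}$ is symmetric, convex and contained in the unit ball. Also $h\ge C_1L^3/2$, so $\lambda:=Lh^{2/3}$ lies in $[8L^3,h]$.

Apply Theorem \ref{thm:round} to the terms with $|v_i|\le1$, and keep the other terms. The result has at most $7m/8$ terms, and it differs from $f$ by at most $CL^2h^{1/3}$ on $B$. By homogeneity, its relative error is at most $CL^2h^{-2/3}$. For large $C_1$ this is at most $\frac{\varepsilon}{24}(N/m)^{2/3}$, and Lemma \ref{lem:iterate} applies.
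\end{proof}

\subsection{Comparison with earlier results and open questions}
The upper bounds in \cite{BLM,Sch} are obtained by reweighting. By Theorem \ref{thm:sub}, no such method can prove Theorem \ref{thm:upper2}. Ridge regression in a feature space is a familiar way to compute quadrature weights, see \cite{Bach}. Here it is used to move the nodes, so the weights stay positive.

\begin{remark}
If negative coefficients are allowed, fewer terms suffice, by two results of \cite{ERV}. In Lewis position, $f$ has nuclear norm at most $n$ and $f(x)\ge n^{1-d/2}|x|^d$. By \cite[Theorem 4.1]{ERV}, $N$ terms leave a residual of Hilbert--Schmidt norm $O(n/\sqrt N)$. By \cite[Theorem 3.1]{ERV}, $N$ further signed terms reduce this residual to $O(n/N)$ on the sphere. So $O(n^{d/2}/\varepsilon)$ signed terms give an $\varepsilon$-approximation. The lower bound in Theorem \ref{thm:main} must therefore use positivity.
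\end{remark}

\begin{problem}
For fixed even $d\ge4$, is $N_d(n,\varepsilon)\asymp n^{d/2}\varepsilon^{-3/2}$ throughout the range $1/n\le\varepsilon\le1/2$, with no logarithmic factors?
\end{problem}

\section{Lower Bounds via Linearity Testing}\label{sec:lower}
Both lower bounds come from one construction.

\begin{theorem}\label{thm:lower}
There is a constant $c_0\in(0,1/(3d^2)]$, depending only on $d$, with the following property. Let $1\le r\le R\le D$ be powers of two with $3d^2D\le n$, and put
\[
\kappa:=\sqrt R\;r^{d/2-1},\qquad M:=D^{d/2}\sqrt R\;\kappa .
\]
\begin{enumerate}
\item If $\varepsilon\kappa\le c_0$, then $\Nsub_d(n,\varepsilon)\gtrsim M$.
\item If in addition $\varepsilon\min\{D,\,R\log^3(2D)\}\le c_0$, then $N_d(n,\varepsilon)\gtrsim M$.
\end{enumerate}
\end{theorem}

We build $M$ sign vectors that satisfy a system of quadratic equations, and we store $M$ bits in their weights. Positivity forces the vectors of any approximation to nearly satisfy the same equations, so they can be rounded to our $M$ vectors. A family of test forms then shows that the rounded approximation retains a fixed fraction of the stored bits.

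\subsection{A family of sums of powers}
Put $k:=D/r$ and $k':=D/R$. Let $\F_k$ be the field with $k$ elements, with the convention $\F_1=\{0\}$. Fix an identification of additive groups $\F_k=\F_{k'}\oplus W$. Consider the curve
\[
b(t):=(t,t^3,\dots,t^{d-1})\in\F_k^{d/2},\qquad t\in\F_k .
\]
Let $b'(t)\in\F_{k'}^{d/2}\subset\F_k^{d/2}$ be the same curve over the field $\F_{k'}$.

Any $d$ or fewer vectors $b(t)$, with distinct $t\ne0$, are linearly independent over $\F_2$. This is the BCH bound: a dependence would make the first $d$ power sums vanish, which contradicts the Vandermonde determinant. Hence, if $z:\F_k^{d/2}\to\{\pm1\}$ is a uniformly random character, the signs $z(b(t))$ with $t\ne0$ are uniform and $d$-wise independent, as in \cite{ABI}. For vectors $x_t$ in a Hilbert space, Khintchine's inequality gives
\begin{equation}\label{eq:khin}
\E_z\Big|\sum_tz(b(t))\,x_t\Big|^d\lesssim\Big(\sum_t|x_t|^2\Big)^{d/2}.
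\end{equation}
The same holds for $b'$.

Let $A_1,\dots,A_d$ be $\F_2$-vector spaces with $|A_l|=r$ for $l<d$ and $|A_d|=R$. Define
\begin{gather*}
V:=A_1\oplus\dots\oplus A_d\oplus\F_k^{d/2},\\
\Gamma_l:=A_l+b(\F_k)\quad(l<d),\qquad\Gamma_d:=A_d+b'(\F_{k'}).
\end{gather*}
Then $|V|=r^{d-1}Rk^{d/2}=M$ and $|\Gamma_l|=D$ for all $l$.

Splitting each copy of $\F_k$ as $\F_{k'}\oplus W$, we write $V=V_1\oplus\dots\oplus V_{2d}$, where all $|V_j|\le D$. For $\gamma\in V$, let $\gamma_j$ be its components and let $\gamma_{\le j}:=\gamma_1+\dots+\gamma_j$. The maps $t\mapsto t^i$ with $1\le i<d$ are at most $d$-to-one. So, for $\gamma$ uniform in $\Gamma_l$ and for each $j$,
\begin{equation}\label{eq:density}
\text{either }\gamma_j\equiv0,\quad\text{or}\quad\mathbb P(\gamma_j=a)\le d/|V_j|\ \text{ for all }a\in V_j .
\end{equation}

Let $\Gamma\subset V$ consist of the subgroups $V_j$ and of all partial sums $\gamma_{\le j}$ with $\gamma\in\bigcup_l\Gamma_l$. Then $|\Gamma|\le3d^2D\le n$, so it suffices to construct hard forms on $\R^\Gamma$. Let $\Omega$ be the set of the $M$ characters $\omega:V\to\{\pm1\}$, and put $v_\omega:=(\omega(\gamma))_{\gamma\in\Gamma}$. For $s\in\{\pm1\}^\Omega$ define
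\[
\mu_s(\omega):=\frac{1+s(\omega)}{M},\qquad f_s(x):=\sum_\omega\mu_s(\omega)\ang{v_\omega,x}^d .
\]

Put $\norm{x}_\Omega:=(\E_\omega\ang{v_\omega,x}^d)^{1/d}$, with $\omega$ uniform. For a form $P$ of degree $d$ on $\R^\Gamma$, the corresponding nuclear norm is
\[
\norm{P}_*:=\inf\Big\{\sum_j\prod_{l=1}^d\norm{x_{jl}}_\Omega\ :\ P(y)=\sum_j\prod_{l=1}^d\ang{y,x_{jl}}\Big\}.
\]
Every monomial has nuclear norm at most $1$. Suppose that $\sum_i\ang{y_i,x}^d$ is an $\varepsilon$-approximation of $f_s$. Since $f_s(x)\le2\norm{x}_\Omega^d$, \eqref{eq:polar} gives
\begin{equation}\label{eq:transfer}
\Big|\sum_iP(y_i)-\sum_\omega\mu_s(\omega)P(v_\omega)\Big|\lesssim\varepsilon\norm{P}_*\qquad\text{for every }P .
\end{equation}

\subsection{Test forms}
We view $y\in\R^\Gamma$ as a function on $\Gamma$, and put
\[
|y|_l^2:=\E_{\gamma\in\Gamma_l}\,y(\gamma)^2,\qquad\hat y_l(\omega):=\E_{\gamma\in\Gamma_l}\,y(\gamma)\omega(\gamma).
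\]
The test form of a sign vector $s$ is
\[
P_s(y):=\sum_\omega s(\omega)\prod_{l=1}^d\hat y_l(\omega).
\]
It is the value, at the restrictions of $y$, of a multilinear form on $L_2(\Gamma_1)\times\dots\times L_2(\Gamma_d)$. Let $\norm{P_s}_{\rm op}$ be the norm of that multilinear form. Finally, let $G$ be the Gram matrix of the unit tensors $\omega|_{\Gamma_1}\otimes\dots\otimes\omega|_{\Gamma_d}$, $\omega\in\Omega$. Then $P_s(v_\omega)=(Gs)(\omega)$.

\begin{lemma}\label{lem:tests}
The following estimates hold.
\begin{enumerate}
\item The operator norm of $G$ is at most $C$.
\item $\norm{P_s}_*\lesssim\kappa$ for every $s$.
\item $\E_s\norm{P_s}_{\rm op}\lesssim\min\{\sqrt D,\ \sqrt R\log^{3/2}(2D)\}$ for uniformly random $s$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) Let $p$ be the law of a sum of independent uniform elements of $\Gamma_1,\dots,\Gamma_d$. Then $G(\omega,\omega')=\sum_ap(a)\omega(a)\omega'(a)$, so the eigenvalues of $G$ are the numbers $Mp(a)$. The components in the $A_l$ are uniform and independent of the rest. After conditioning on the term $b'(t)$, it suffices to show that each equation
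\[
b(t_1)+\dots+b(t_{d-1})=a
\]
has at most $Ck^{d/2-1}$ solutions.

Given a solution, let $O$ be the set of values that occur an odd number of times. Then $|O|=d-1-2j$ for some $0\le j\le d/2-1$, and each such set arises from at most $Ck^j$ tuples. Let $O\ne O'$ be two sets of this size that arise from solutions. Their symmetric difference has even size, and it contains more than $d$ nonzero elements by the BCH bound. So $|O\setminus O'|>d/2$. Hence there is at most one such set if $|O|\le d/2$, and otherwise $O$ is determined by any $|O|-d/2$ of its elements. The number of solutions is therefore at most $C\sum_jk^{j+\max\{0,\,d/2-1-2j\}}\lesssim k^{d/2-1}$.

(2) Write $\omega=(\omega_1,\dots,\omega_d,z)$, where $\omega_l$ is a character of $A_l$ and $z$ is a character of $\F_k^{d/2}$. Note that $\hat y_l(\omega)$ depends only on $(\omega_l,z)$. Fix $z$, and let $\sigma_l$ be a real function of $\omega_l$. For $l<d$, the linear form
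\[
y\mapsto\sum_{\omega_l}\sigma_l(\omega_l)\,\hat y_l(\omega_l,z)
\]
takes the value $\sigma_l(\omega_l')\,\E_t(zz')(b(t))$ at $v_{\omega'}$. By \eqref{eq:khin}, its norm $\norm{\cdot}_\Omega$ is at most $Ck^{-1/2}\norm{\sigma_l}_{L_d}$, where $L_d$ refers to the uniform probability measure. For $l=d$ the same holds with $k'$ in place of $k$.

Let $\sigma_1,\dots,\sigma_{d-1}$ have independent uniform $\pm1$ values, and put
\[
\sigma_d(\omega_d):=\sum_{\omega_1,\dots,\omega_{d-1}}s(\omega)\prod_{l<d}\sigma_l(\omega_l).
\]
Then $s(\omega)=\E\prod_{l\le d}\sigma_l(\omega_l)$. Applying Khintchine's inequality $d-1$ times gives $\E\norm{\sigma_d}_{L_d}\lesssim r^{(d-1)/2}$. We have written the part of $P_s$ with this value of $z$ as an average of products of linear forms. Summing over $z$,
\[
\norm{P_s}_*\lesssim k^{d/2}\cdot k^{-(d-1)/2}(k')^{-1/2}\,r^{(d-1)/2}=\kappa .
\]

(3) At the cost of a constant factor we may replace $s$ by a standard Gaussian vector. By (1), the multilinear form then has bounded variance at unit vectors, and Fact \ref{fact:net} gives the bound $C\sqrt D$.

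For the second bound, take a function in the unit ball of each $L_2(\Gamma_l)$. Denote its transform by $\hat y_l$, and put $\eta_l(z)^2:=\sum_{\omega_l}\hat y_l(\omega_l,z)^2$. For $l<d$, Parseval's identity gives
\[
\eta_l(z)^2=\E_{a\in A_l}\big(\E_t\,y(a+b(t))\,z(b(t))\big)^2 ,
\]
and similarly for $l=d$. So $\eta_l\le1$ for all $l$, and \eqref{eq:khin} gives $\sum_z\eta_l(z)^d\lesssim1$ for $l<d$. For every $j$ it follows that
\[
\sum_\omega\prod_{l\ne j}\hat y_l(\omega)^2=|A_j|\sum_z\prod_{l\ne j}\eta_l(z)^2\lesssim R .
\]
Here we kept $d/2$ factors with $l<d$, which is possible since $d-2\ge d/2$, and used H\"older's inequality.

Changing one argument at a time, we see that the increments of the Gaussian form have standard deviation at most $C\sqrt R\,\max_{l,\omega}|\hat y_l(\omega)-\hat y'_l(\omega)|$. Apply Lemma \ref{lem:chain} in $\bigoplus_lL_2(\Gamma_l)$ to the $dM$ unit vectors $\omega|_{\Gamma_l}$, with $B$ the product of the unit balls scaled by $d^{-1/2}$. Since $M\le D^d$, this gives the bound $C\sqrt R\log^{3/2}(2D)$.
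\end{proof}

\subsection{Rounding an arbitrary approximation}
By a \emph{block} we mean one of the following random elements of $\Gamma$: a uniform element of some $V_j$, or $\gamma_{\le j}$ for some $j$ and for $\gamma$ uniform in some $\Gamma_l$. There are $q:=2d+2d^2$ blocks. Taking $j=2d$ shows that a uniform element of $\Gamma_l$ is a block. By a \emph{check} we mean one of the following random pairs $(a,a')$:
\begin{itemize}
\item[(i)] $a=a'$ is a block;
\item[(ii)] $a$ and $a'$ are independent and uniform in the same $V_j$;
\item[(iii)] $(a,a')=(\gamma_{\le j-1},\gamma_j)$ for some $j\ge2$ and for $\gamma$ uniform in some $\Gamma_l$.
\end{itemize}
In each case $a$, $a'$ and $a+a'$ lie in $\Gamma$. Define
\begin{align*}
[y]^2&:=y(0)^2+\sum_{\text{blocks}}\E\,y(a)^2,\\
\Delta(y)^2&:=\sum_{\text{checks}}\E\big(y(a)y(a')-y(0)y(a+a')\big)^2 .
\end{align*}
Note that $|y|_l\le[y]$ and $\Delta(v_\omega)=0$.

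\begin{lemma}\label{lem:blr}
For every $y\in\R^\Gamma$ there is $\omega\in\Omega$ such that
\[
[y]\cdot|y-y(0)v_\omega|_l\lesssim\Delta(y)\qquad\text{for all }l .
\]
\end{lemma}
\begin{proof}
Suppose first that $[y]^2>(2q+1)y(0)^2$. Then some block has $\E y(a)^2\ge2[y]^2/(2q+1)$. Its check of type (i) gives $\Delta(y)\ge\E y(a)^2-y(0)^2\gtrsim[y]^2$, so any $\omega$ will do.

In the remaining case the claim is trivial if $y(0)=0$. By homogeneity we may thus assume $y(0)=1$ and $[y]\lesssim1$. Write $\Delta=\Delta(y)$, and let $\sigma$ be the sign of $y$, taken to be $1$ where $y$ vanishes. Since $|y-\sigma|\le|y^2-1|$, the checks of type (i) give $\E(y-\sigma)^2\le\Delta^2$ on every block.

Say that a check of type (ii) or (iii) \emph{fails} if $\sigma(a)\sigma(a')\ne\sigma(a+a')$. In that event
\[
|y(a)y(a')-y(a+a')|\ge|y(a+a')|\ge1-|(y-\sigma)(a+a')| .
\]
As $a+a'$ is distributed like a block, each such check fails with probability at most $4\Delta^2$. On the group $V_j$, Fourier expansion gives
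\[
1-8\Delta^2\le\E\,\sigma(a)\sigma(a')\sigma(a+a')=\sum_\chi\hat\sigma(\chi)^3\le\max_\chi\hat\sigma(\chi).
\]
So some character $\chi_j$ of $V_j$ differs from $\sigma$ on at most a fraction $4\Delta^2$ of $V_j$. Put $\omega(\gamma):=\prod_j\chi_j(\gamma_j)$.

For $\gamma\in\Gamma_l$ we have $\sigma(\gamma)=\omega(\gamma)$, unless a check of type (iii) fails at $\gamma$ or $\sigma(\gamma_j)\ne\chi_j(\gamma_j)$ for some $j$. By \eqref{eq:density} and $\sigma(0)=1$, these events have total probability at most $C\Delta^2$. Hence $|y-v_\omega|_l\le|y-\sigma|_l+|\sigma-v_\omega|_l\lesssim\Delta$.
\end{proof}

The next lemma is where positivity is used.

\begin{lemma}\label{lem:round}
Suppose $f_s$ has an $\varepsilon$-approximation $\sum_{i=1}^N\ang{y_i,x}^d$. Then there is a nonnegative vector $\nu_s\in\R^\Omega$, with at most $N$ nonzero entries and total mass at most $3$, such that for every $s'\in\{\pm1\}^\Omega$,
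\[
|\ang{Gs',\mu_s-\nu_s}|\lesssim\varepsilon\kappa+\sqrt\varepsilon\,\norm{P_{s'}}_{\rm op}.
\]
If the approximation is a reweighting, the last term can be omitted.
\end{lemma}
\begin{proof}
Let $\omega^i$ be the character that Lemma \ref{lem:blr} gives for $y_i$. Put $\nu_s:=\sum_iy_i(0)^d\delta_{\omega^i}$. Its mass is the value of the approximation at the coordinate vector of $0\in\Gamma$, so it is at most $2(1+\varepsilon)\le3$.

Both $[y]^d$ and $\Delta(y)^2[y]^{d-4}$ are forms of degree $d$. Their coefficients have bounded $\ell_1$-norm, so their nuclear norms are at most $C$. At every $v_\omega$ the first is bounded and the second vanishes. By \eqref{eq:transfer},
\[
\sum_i[y_i]^d\lesssim1,\qquad\sum_i\Delta(y_i)^2[y_i]^{d-4}\lesssim\varepsilon .
\]
The Cauchy--Schwarz inequality gives $\sum_i\Delta(y_i)[y_i]^{d-2}\lesssim\sqrt\varepsilon$. By multilinearity and Lemma \ref{lem:blr},
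\begin{align*}
\Big|\sum_iP_{s'}(y_i)-\ang{Gs',\nu_s}\Big|
&\le\norm{P_{s'}}_{\rm op}\sum_i\sum_l|y_i-y_i(0)v_{\omega^i}|_l\,[y_i]^{d-1}\\
&\lesssim\sqrt\varepsilon\,\norm{P_{s'}}_{\rm op}.
\end{align*}
For a reweighting we can choose $\omega^i$ with $y_i=y_i(0)v_{\omega^i}$, and this difference is zero. Finally, \eqref{eq:transfer} and Lemma \ref{lem:tests}(2) give $|\sum_iP_{s'}(y_i)-\ang{Gs',\mu_s}|\lesssim\varepsilon\kappa$.
\end{proof}

\subsection{Counting sparse vectors}
\begin{lemma}\label{lem:count}
Let $\mathcal S\subset\{\pm1\}^\Omega$ contain at least three quarters of all sign vectors, and let $N\ge1$. Suppose that each $s\in\mathcal S$ has a vector $\nu_s$ with at most $N$ nonzero entries and $\norm{\nu_s}_{\ell_1}\le3$, such that
\[
|\ang{Gs',\mu_s-\nu_s}|\le\tfrac1{100}\qquad\text{for all }s,s'\in\mathcal S .
\]
Then $N\gtrsim M$.
\end{lemma}
\begin{proof}
We may assume that $M$ is large and $N\le M$. For uniform $s$, the variable $\ang{Gs,s}$ has mean $M$. Its variance is at most $2|G|^2\lesssim M$, by Lemma \ref{lem:tests}(1). So at least $2^{M-1}$ vectors $s\in\mathcal S$ satisfy $\ang{Gs,s}\ge M/2$.

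Label each of them by a set $X\subset\Omega$ of size $N$ that contains the support of $\nu_s$, together with the integers $\lfloor100(Gs)(\omega)\rfloor$ for $\omega\in X$. Since $|Gs|\lesssim\sqrt M$, the absolute values of these integers add up to at most $CM$. The number of labels is therefore at most
\[
\binom MN2^N\binom{\lceil CM\rceil+N}{N}\le\Big(\frac{C'M}{N}\Big)^{2N}.
\]

Suppose $s$ and $s'$ have the same label, and put $\theta:=G(s'-s)$. Then $|\theta(\omega)|\le1/100$ on $X$. So $|\ang{\theta,\mu_s}|\le\frac2{100}+|\ang{\theta,\nu_s}|\le\frac1{20}$, and the same holds for $\mu_{s'}$. Thus
\[
\ang{G(s'-s),s'-s}=M\ang{\theta,\mu_{s'}-\mu_s}\le M/10 ,
\]
which forces $\ang{Gs,s'}\ge M/3$. For fixed $s$, Hoeffding's inequality and $|Gs|\lesssim\sqrt M$ show that at most $2^Me^{-cM}$ sign vectors $s'$ have this property, where $c>0$ depends only on $d$. Hence $(C'M/N)^{2N}\ge\frac12e^{cM}$, and so $N\gtrsim M$.
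\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
For (1), take $N=\Nsub_d(n,\varepsilon)$ and let $\mathcal S$ consist of all sign vectors. For (2), take $N=N_d(n,\varepsilon)$ and
\[
\mathcal S:=\{s:\norm{P_s}_{\rm op}\le4\,\E_{s'}\norm{P_{s'}}_{\rm op}\}.
\]
This set is large enough by Markov's inequality. In both cases, Lemmas \ref{lem:round} and \ref{lem:tests}(3) give $|\ang{Gs',\mu_s-\nu_s}|\lesssim c_0+\sqrt{c_0}$ for $s,s'\in\mathcal S$. For small $c_0$, Lemma \ref{lem:count} applies.
\end{proof}

\subsection{Choice of parameters}
\begin{proof}[Proof of Theorems \ref{thm:main} and \ref{thm:sub}]
The upper bounds follow from \eqref{eq:known} and Theorems \ref{thm:upper1} and \ref{thm:upper2}. When $\varepsilon\le1/n$ we have $\Phi=\min\{n^{(d+1)/2}/\varepsilon,\,n^d\}$, so no logarithm appears in that range.

For the lower bounds we may assume $n\ge1/c_0$, since otherwise they are of constant order. Let $D$ be the largest power of two not exceeding $c_0n$. Suppose a power of two $R\le D$ has been chosen with $\varepsilon\sqrt R\le c_0$. Let $r\le R$ be the largest power of two for which $\varepsilon\kappa\le c_0$. Then $\kappa\gtrsim\min\{1/\varepsilon,R^{(d-1)/2}\}$, and so
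\begin{equation}\label{eq:M}
M\gtrsim n^{d/2}\min\{\sqrt R/\varepsilon,\ R^{d/2}\}.
\end{equation}

\emph{Reweightings.} If $\varepsilon>c_0$, the lower bound in \eqref{eq:known} suffices. Otherwise let $R$ be the largest power of two not exceeding $\min\{D,c_0^2/\varepsilon^2\}$. Theorem \ref{thm:lower}(1) and \eqref{eq:M} give the lower bound of Theorem \ref{thm:sub}.

\emph{General approximations, $\varepsilon\le1/n$.} Take $R=D$. Then $\varepsilon D\le c_0$, so Theorem \ref{thm:lower}(2) and \eqref{eq:M} give $N_d(n,\varepsilon)\gtrsim\Phi$.

\emph{General approximations, $\varepsilon>1/n$.} Put $R_0:=c_0/(\varepsilon\log^3n)$, and note that $R_0\le c_0n$. If $R_0\ge1$, let $R$ be the largest power of two not exceeding $R_0$. Then $R\le D$, and Theorem \ref{thm:lower}(2) applies because $2D\le n$. Since $1/\varepsilon\ge R$ and $d\ge4$, \eqref{eq:M} gives
\[
N_d(n,\varepsilon)\gtrsim n^{d/2}R_0^{3/2}\gtrsim n^{d/2}\varepsilon^{-3/2}(\log n)^{-9/2}.
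\]
If $R_0<1$, the same inequality follows from \eqref{eq:known}.
\end{proof}

\subsection{Comparison with earlier results and open problems}
For exponents that are not even integers, and $n\gtrsim\log(1/\varepsilon)$, Li, Wang and Woodruff \cite{LWW} showed that the factor $\varepsilon^{-2}$ is necessary up to logarithms. Li \cite{Li2} strengthened this to a nearly optimal lower bound, and treated fixed $n$ in \cite{Li1}. These results exclude even exponents, and \cite{LWW} explains why its argument fails for them. Pellegrino and Teixeira \cite{PT} obtained the sharp order in $n$ for all exponents above $2$ and fixed $\varepsilon$, leaving the dependence on $\varepsilon$ undetermined. For exact decompositions, di Dio and Kummer \cite{dDK} used measures on finite varieties to show that order $n^d$ terms can be necessary. Theorem \ref{thm:main} shows that this persists precisely as long as $\varepsilon\lesssim n^{-(d-1)/2}$.

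Storing random bits in the weights of a sum of powers is also the strategy of \cite{LWW}. Lemma \ref{lem:blr} is built on the linearity test of Blum, Luby and Rubinfeld \cite{BLR}, with the Fourier analysis of \cite{BCHKS}.

\begin{problem}
Determine $N_d(n,\varepsilon)$ when the even degree $d$ grows with $n$.
\end{problem}

\section{An application to embeddings}\label{sec:app}
The distortion of an injective linear map $A$ between normed spaces is $\norm{A}\norm{A^{-1}}$, where the inverse is taken on the range.

\begin{corollary}
Let $d\ge4$ be even, $n\ge2$ and $0<\delta\le1/d$. Let $N$ be the least integer such that every $n$-dimensional subspace of real $L_d[0,1]$ embeds linearly into $\ell_d^N$ with distortion at most $1+\delta$. Then $N$ satisfies the bounds of Theorem \ref{thm:main} with $\delta$ in place of $\varepsilon$, where the bound without logarithms is asserted for $\delta\le1/(dn)$.
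\end{corollary}
\begin{proof}
A subspace with basis $e_1,\dots,e_n$ defines the form $f(x)=\norm{\sum_jx_je_j}_{L_d}^d$. It lies in $Q_{n,d}$, because this cone is closed and convex. Conversely, every element of $Q_{n,d}$, restricted to the span of its vectors, arises from a subspace of dimension at most $n$.

A linear map into $\ell_d^N$ has the form $x\mapsto(\ang{y_i,x})_{i\le N}$. It has distortion at most $1+\delta$ exactly when a positive multiple of $\sum_i\ang{y_i,x}^d$ is an $\varepsilon$-approximation of $f$, where $\frac{1+\varepsilon}{1-\varepsilon}=(1+\delta)^d$. So $N=N_d(n,\varepsilon)$. Here $\varepsilon\asymp\delta$ and $\varepsilon\le d\delta/2\le1/2$, so Theorem \ref{thm:main} applies.
\end{proof}

For fixed distortion, Euclidean spaces are the hardest subspaces of $L_d$ to embed, up to constants \cite{BDGJN,Sch}. This changes as the distortion tends to one. K\"onig \cite{Ko} embedded $\ell_2^n$ isometrically into $\ell_4^{N}$ with $N\lesssim n^2$. By the corollary, some $n$-dimensional subspace of $L_4$ needs $N\gtrsim n^{7/2}$ at distortion $1+\frac1{4n}$.

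\end{document}
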